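\documentclass[oneside]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hY}{\hat{Y}}
\newcommand{\bx}{\bar{\xi}}
\newcommand{\bw}{\bar{w}}
\newcommand{\tx}{\tilde{\xi}}
\newcommand{\tw}{\tilde{w}}

\begin{document}
\title{Popularity Bias Memorization in Sparse Logistic Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove popularity memorization without identifying the trained model with a
truncated SVD. The model is $d$-dimensional matrix factorization with a sigmoid
link, no bias terms, cross-entropy over all pairs, and fixed per-interaction
weight decay $\lambda>0$. The data is any binary matrix with $N$ interactions,
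$N$ large, whose degrees satisfy $d_{\max}r_{\max}\le N^{1-\kappa}$. At every
critical point with objective at most $N^{1+\kappa/3}$, predicted popularity
equals $1+\lambda$ times true popularity up to relative $\ell_1$ error
$O((d+s)/\log N)$, where $s$ is the standard deviation of the log-degrees. The
principal degree-weighted singular vector of the logits, after an affine change,
equals log-popularity up to mean error $O(d+s^2/\log N)$. For $\lambda<1$, the
resulting dimension threshold $d\asymp\log N$ is sharp for these critical points.
We also derive alignment estimates for the top singular subspaces of the score
matrix.
\end{abstract}

\maketitle

\section*{Introduction}

Lin et al.\ \cite{LGCZHFCW} observed that trained recommenders store item
popularity in their principal singular vector, and that the principal singular
value is unusually prominent. They proved an alignment bound for power-law
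popularity and a model of sufficient capacity. Lyubinin \cite{L} removed the power
law and extended the estimates to the span of the top $k$ singular vectors.

Both papers define the scores as $\hY=\mu(UV')$, with a link $\mu$ such as the
sigmoid. Their proofs, however, concern the interaction matrix $Y$ itself, and
\cite{L} states as an assumption that training returns a truncated SVD of $Y$. The
Eckart--Young--Mirsky theorem justifies this for the identity link and squared
loss. It says nothing about a sigmoid, about cross-entropy, or about a critical
point that is not a global minimum. So the original question remains: \textbf{does
the trained nonlinear model memorize popularity, and for which data?}

Several works address parts of it. For unconstrained logits the optimum is
explicit, as in \cite{LG}. Cheng \cite{Ch} uses this to exhibit a rank-one
log-popularity term in the population-optimal softmax logits, and obtains a
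spectral gap under the hypothesis that the remaining term is smaller. Popularity
has also been linked to a dominant direction in BPR \cite{LSSYLZW} and, through
weight decay, to embedding norms \cite{LJZSK}. Medepalli \cite{M} derives a
contraction of the user embeddings for an approximation of BPR with frozen items.
For word embeddings, Mimno and Thompson \cite{MT} found experimentally that the
two families of vectors occupy narrow opposite cones. Finally, predicted and true
popularity agree automatically if the model has free item intercepts, or is a
nonnegative Kullback--Leibler factorization \cite{HV}. The model $\mu(UV')$ has
neither feature.

We answer the question for the sigmoid link, cross-entropy and per-interaction
weight decay. The matrix $Y$ is deterministic and polynomially sparse. A
\emph{trained model} is any critical point below a generous level of the
objective. Below, $N$ is the number of interactions, $d$ is the embedding
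dimension and $s$ measures the spread of the log-degrees.
\begin{enumerate}
\item \textbf{Reproduction of popularity.} In every dimension, a trained model
predicts the popularity of every item within a constant factor. If
$d+s=o(\log N)$, predicted popularity is asymptotically proportional to true
popularity in $\ell_1$ (Theorem \ref{t:cal}).
\item \textbf{$\Pi_1$-memorization.} In the degree-weighted SVD of the logits, all
singular values except the first sum to $O(d+s^2/\log N)$, while the first has
order $\log N$. The principal vector encodes log-popularity (Theorem
\ref{t:logit}). Under further conditions on the degrees, we find the exact level
of weight decay at which global minimizers collapse to the pure popularity model
(Theorem \ref{t:collapse}).
\item \textbf{$\Pi_k$-memorization.} For fixed $d$, polylogarithmically many
singular vectors of $\hY$ capture a constant fraction of the popularity vector.
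They capture almost all of it if $s=o(\log N)$ and the squared popularities are
uniformly integrable (Theorem \ref{t:k}). The truncated SVD has no such property.
\item \textbf{Limits of memorization.} For $\lambda<1$ and $d\asymp\log N$, some
trained models on regular graphs distort popularity by a constant amount (Theorem
\ref{t:sharp}).
\end{enumerate}
In Theorems \ref{t:cal} and \ref{t:logit}, $d$ can be replaced by a smoothed mutual
information of the data. When this is bounded, they apply to models of any size.

The main tool is an exact identity, \eqref{e:poh}, that holds at every critical
point. In the manner of Pohozaev identities, it comes from testing the gradient
against a special vector field, here an infinitesimal projective transformation of
the embeddings. It shows that the spread of the embeddings must be paid for by
information extracted from $Y$. Neither convexity nor a planted model is needed.

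Section 1 describes the model. Section 2 states the results and gives the short
deductions from two structural lemmas. The longer proofs are in the Appendix.

\section{Preliminaries}

\subsubsection*{Interaction data (following \cite{L})}
\begin{itemize}
\item $Y\in\{0,1\}^{n\times m}$ has users $u\in\mathcal U$ and items
$i\in\mathcal I$, with row sums $d_u\ge1$ and column sums $r_i\ge1$. The
popularity vector is $\vec r=(r_i)$. A prime denotes transposition, $|\cdot|$ is
the Euclidean norm and $\|\cdot\|$ is the operator norm.
\item $N=\sum_i r_i$ and $\Lambda=\log N$. Note that $n,m\le N$.
\item The \emph{popularity model} is $P_{ui}=d_ur_i/N$. For $0<\kappa<1$, we call
$Y$ \emph{$\kappa$-sparse} if
\[
d_{\max}r_{\max}\le N^{1-\kappa}.
\]
This is the Chung--Lu condition $P_{ui}\le1$ \cite{CL} with polynomial room.
\item For an $n\times m$ matrix $G$, put $\cN(G)_{ui}=G_{ui}/\sqrt{d_ur_i}$.
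\item With $vol_2(\mathcal I)=\sum_ir_i^2$ and
$\tilde d_{\mathcal I}=vol_2(\mathcal I)/N$, put
\[
\omega_{\mathcal I}(t)=\frac1{vol_2(\mathcal I)}\sum_{i:\;r_i>t\tilde d_{\mathcal I}}r_i^2 ,
\]
and define $\omega_{\mathcal U}(t)$ in the same way.
\end{itemize}

\subsubsection*{Averages and information}
\begin{itemize}
\item $\E$ is the expectation over independent $u$ and $i$ with laws
$\alpha_u=d_u/N$ and $\beta_i=r_i/N$. For a matrix $G\ge0$ we write
$\E_Gf=N^{-1}\sum_{u,i}G_{ui}f(u,i)$. Thus $\E=\E_P$.
\item Put $A_u=\E\log d_u-\log d_u$, $B_i=\E\log r_i-\log r_i$ and
$L=-\E\log P_{ui}$. Then
\[
-\log P_{ui}=L+A_u+B_i,\qquad\text{and we set}\qquad s^2=\E A^2+\E B^2 .
\]
If $Y$ is $\kappa$-sparse, the numbers $L+A_u+B_i$, and hence their averages
$L+A_u$, $L+B_i$ and $L$, lie in $[\kappa\Lambda,\Lambda]$. In particular
$s\le\Lambda$.
\item A \emph{coupling} is a matrix $G\ge0$ with the row and column sums of $Y$.
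Its mutual information is $I(G)=\E_G\log(G/P)$. The smoothed information of the
data is
\[
I_\eta(Y)=\min\{I(G):\ G\text{ a coupling},\ \|\cN(Y-G)\|\le\eta\}.
\]
\item Let $Q=Q(u)$ be a labelling of the users. Draw a uniform edge $(u,i)$, and
draw $u^*$ from $\alpha$ conditioned on $Q(u^*)=Q(u)$. Let $G^Q/N$ be the law of
$(u^*,i)$. Then $G^Q$ is a coupling with $G^Q_{ui}/P_{ui}\le1/\alpha\{Q=Q(u)\}$.
Hence, with $H$ the entropy under $\alpha$,
\begin{equation}\label{e:label}
I(G^Q)\le H(Q).
\end{equation}
\end{itemize}

\subsubsection*{The model}
The rows of $U$ and $V$ are $\xi_u\in\mathbb R^d$ and $v_i\in\mathbb R^d$. It is
convenient to put $w_i=-v_i$. With $\mu(x)=1/(1+e^{-x})$ and
$\varphi(x)=\log(1+e^x)$, the logits and scores are
\[
X=UV',\qquad X_{ui}=-\xi_u'w_i,\qquad \hY=\mu(X).
\]
The \emph{predicted popularity} is $\hat r_i=\sum_u\hY_{ui}$, and similarly
$\hat d_u=\sum_i\hY_{ui}$. The objective is
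\[
F=\sum_{u,i}\big[\varphi(X_{ui})-Y_{ui}X_{ui}\big]
+\frac\lambda2\sum_{u,i}Y_{ui}\big(|\xi_u|^2+|v_i|^2\big),\qquad\lambda>0 .
\]
Each bracket is a binary cross-entropy, so it is nonnegative. The penalty is
charged once per interaction, as in \cite{KBV,SS}.

\medskip\noindent\textbf{Definition.} A \emph{trained model} is a critical point of
$F$ with $F\le N^{1+\kappa/3}$.\medskip

If all $\xi_u$ and $w_i$ equal one vector of length $\sqrt\Lambda$, then
$F\le N+(1+\lambda)N\Lambda$. A trained model may therefore be polynomially worse
than a constant predictor. For large $N$, every global minimizer is trained. So is
every limit point of gradient flow started in $\{F\le N^{1+\kappa/3}\}$, because
$F$ is coercive.

\subsubsection*{Critical points and singular vectors}
The equations $\nabla F=0$ read
\begin{equation}\label{e:crit}
\sum_i(\hY-Y)_{ui}\,w_i=\lambda d_u\xi_u,\qquad
\sum_u(\hY-Y)_{ui}\,\xi_u=\lambda r_iw_i .
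\end{equation}
They are symmetric in users and items, so each estimate has a mirror version.
Computing $(\E_{\hY}-\E_Y)[\xi w']$ from each of them gives the familiar balance
relation
\[
\E\,\xi\xi'=\E\,ww'=:\Sigma .
\]
Let $\tau_1\ge\tau_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, with
orthonormal eigenvectors $o_j$. The functions $\phi_j(u)=o_j'\xi_u/\sqrt{\tau_j}$
and $\psi_j(i)=o_j'w_i/\sqrt{\tau_j}$ are orthonormal in $L^2(\alpha)$ and
$L^2(\beta)$, and
\[
-X_{ui}=\sum_j\tau_j\,\phi_j(u)\psi_j(i).
\]
This is the \emph{degree-weighted SVD of the logits}. The penalty equals
$\lambda N\sum_j\tau_j$.

For the scores we use the ordinary SVD. The projector onto the first $k$ right
singular vectors of $\hY$ is $\Pi_k$ (the identity if $k\ge m$), and
$\cos\theta_k=|\Pi_k\vec r|/|\vec r|$.

\section{Popularity bias memorization}

\textbf{Conventions.} We fix $\lambda>0$ and $\kappa\in(0,1)$. The matrix $Y$ is
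$\kappa$-sparse and $N\ge N_0(\lambda,\kappa)$. Positive constants $c,C$ may change
from line to line. Unless stated otherwise they depend only on $\lambda$ and
$\kappa$, and they never depend on $d$. With $\eta=\eta(\lambda,\kappa)$ from Lemma
\ref{l:spread}, put
\[
D=\min\{d,\ 1+I_\eta(Y)\}.
\]

\subsection{Reproduction of popularity}
Let $\bx=\E\xi$, $\bw=\E w$, $\tx_u=\xi_u-\bx$ and $\tw_i=w_i-\bw$. Define
\[
a_u=\bw'\xi_u,\qquad b_i=\bx'w_i,\qquad f_u=a_u-L-A_u,\qquad g_i=b_i-L-B_i .
\]
So $-a_u$ and $-b_i$ are the mean logits of a user and of an item, while $f_u$ and
$g_i$ compare them with the popularity model. With $\nu=\E f=\E g$,
\begin{equation}\label{e:z}
z_{ui}:=X_{ui}-\log P_{ui}=\nu-f_u-g_i-\tx_u'\tw_i .
\end{equation}
The \emph{spread} of the model is
\[
T=\E\big[\,|\tx|^2+|\tw|^2+|f|+|g|\,\big].
\]

\begin{lem}\label{l:unif}
In a trained model, for all $u$ and $i$:
\begin{enumerate}
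\item[(a)] $a_u$, $b_i$, $|\xi_u|^2$ and $|w_i|^2$ lie in $[c\Lambda,C\Lambda]$;
\item[(b)] $\hat d_u/d_u$ and $\hat r_i/r_i$ lie in $[c,C]$;
\item[(c)] $(z_{ui})_+\le C\log(1+2\hY_{ui}/P_{ui})$, and $f_u,g_i\ge-C$.
\end{enumerate}
\end{lem}

\begin{lem}\label{l:spread}
There is $\eta=\eta(\lambda,\kappa)>0$ such that every trained model has
$T\le C(D+s^2/\Lambda)$.
\end{lem}

Both lemmas are proved in the Appendix. For bounded $D$ and $s$, they say that the
vectors $\xi_u$ and $w_i$ form clouds of bounded variance at distance of order
$\sqrt{\log N}$ from the origin.

The centers of the two clouds are close to the principal direction. Let
$\zeta=\sqrt{\tau_1}\,o_1$, with the sign chosen so that $\zeta'\bx\ge0$. Then
\begin{equation}\label{e:centers}
\sum_{j\ge2}\tau_j\le T,\qquad |\zeta-\bx|+|\bw-\bx|\le CT/\sqrt\Lambda .
\end{equation}
Indeed, $\Sigma-\bx\bx'$ and $\Sigma-\bw\bw'$ are positive semidefinite with trace
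at most $T$. Since $\tau_1\ge|\bx|^2$, the same is true of $\Sigma-\zeta\zeta'$,
which is the first claim. It follows that $\|xx'-\bx\bx'\|\le T$ for
$x\in\{\zeta,\bw\}$. In both cases $x'\bx\ge0$, so
\[
\|xx'-\bx\bx'\|\ge\tfrac12|x-\bx|\,|x+\bx|\ge\tfrac12|x-\bx|\,|\bx| .
\]
Finally $|\bx|\ge b_i/|w_i|\ge c\sqrt\Lambda$.

\begin{thm}\label{t:cal}
Every trained model satisfies $cr_i\le\hat r_i\le Cr_i$ for all items, and
\[
\frac1N\sum_i\big|\hat r_i-(1+\lambda)r_i\big|\le C\,\frac{D+s}{\log N}.
\]
The same statements hold for $\hat d_u$ and $d_u$.
\end{thm}

\begin{proof}
The first claim is Lemma \ref{l:unif}(b). Multiplying the second equation of
\eqref{e:crit} by $\bw'$ gives
\begin{equation}\label{e:shift}
\sum_u(\hY-Y)_{ui}\,a_u=\lambda r_i\,\bw'w_i .
\end{equation}
Substitute $a_u=L+A_u+f_u$ and $\bw'w_i=L+B_i+g_i+(\bw-\bx)'w_i$:
\[
L\big(\hat r_i-(1+\lambda)r_i\big)
=\lambda r_i\big(B_i+g_i+(\bw-\bx)'w_i\big)-\sum_u(\hY-Y)_{ui}(A_u+f_u).
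\]
Take absolute values and sum over $i$. By Lemma \ref{l:unif}(a),(b) and
\eqref{e:centers}, the right side contributes at most $CN(s+T)$. Now use
$L\ge\kappa\Lambda$, Lemma \ref{l:spread} and $s^2/\Lambda\le s$.
\end{proof}

\begin{rem}
The quantity $s$ stays bounded for log-normal and exponential degree profiles of
fixed shape, and for Zipf profiles with a fixed exponent below $1$. The quantity
$D$ can stay bounded when $d$ is large. For example, if averaging over $J$ groups
of users changes $\cN(Y)$ by at most $\eta$ in operator norm, then
$D\le1+\log J$ by \eqref{e:label}.
\end{rem}

\subsection{$\Pi_1$-memorization}
Let $n_*=\exp(-\sum_u\alpha_u\log\alpha_u)$ be the effective number of users, so
that $L+B_i=\log(n_*/r_i)$.

\begin{thm}\label{t:logit}
Put $D_s=D+s^2/\log N$. Every trained model satisfies
$c\log N\le\tau_1\le C\log N$ and
\[
|\tau_1-L|+\sum_{j\ge2}\tau_j\le CD_s,\qquad
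\E\Big|\tau_1\psi_1(i)-\log\frac{n_*}{r_i}\Big|\le CD_s,\qquad
\E\Big|X_{ui}-\log\frac{d_ur_i}N\Big|\le CD_s .
\]
\end{thm}

\begin{proof}
We have $|\bx|^2\le\tau_1\le\E|\xi|^2$, which gives the order of $\tau_1$. By
\eqref{e:centers} and Lemma \ref{l:unif}(a),
\[
\tau_1=|\zeta|^2=\bx'\bw+O(T)=L+\nu+O(T),\qquad
\tau_1\psi_1(i)=\zeta'w_i=L+B_i+g_i+O(T),
\]
uniformly in $i$. Also $|\nu|\le T$ and $\E|g|\le T$, and \eqref{e:z} gives
$\E|z|\le CT$. Apply Lemma \ref{l:spread}.
\end{proof}

\textbf{Interpretation.} Suppose that $D_s$ is bounded.
\begin{itemize}
\item The principal component carries a fraction $1-O(1/\log N)$ of
$\sum_j\tau_j$. Its dominance is a conclusion here, and no spectral gap of $Y$ is
required.
\item The principal vector determines $\log r_i$ with bounded mean error. The wider
the popularity distribution, the smaller the relative error.
\item Draw $u\sim\alpha$ and $i,j\sim\beta$ independently. By Markov's inequality,
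the probability that $r_j\ge e^tr_i$ and yet $u$ ranks $i$ above $j$ is at most
$CD_s/t$. This holds whatever the users' actual preferences are.
\end{itemize}

When weight decay is strong enough, the principal vector of the scores aligns with
$\vec r$ itself. The threshold is the second singular value of $\cN(Y)$, which is
always at most $1$.

\begin{thm}\label{t:collapse}
Fix $K$, and consider $\kappa$-sparse matrices with $N\to\infty$, $s\le K$,
$A_uB_i\ge-K\log N$ for all $u,i$, and $\sigma_2(\cN(Y))\to\rho$. The dimension may
vary with $N$. The following hold for large $N$.
\begin{enumerate}
\item[(a)] If $\lambda>\rho$, all global minimizers have the same logit matrix. It
has rank one, gives every user the same ranking, and satisfies
$\sum_{u,i}|\hY_{ui}-(1+\lambda)P_{ui}|=o(N)$. If moreover
$\omega_{\mathcal U}(t)+\omega_{\mathcal I}(t)\to0$ as $t\to\infty$, uniformly along
the sequence, then $\cos\theta_1\to1$.
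\item[(b)] If $\lambda<\rho$ and $d\ge2$, the logit matrix of every global
minimizer has rank at least two.
\end{enumerate}
\end{thm}

The condition on $A_uB_i$ holds, for instance, if $A$ and $B$ are bounded above, or
if $|A|,|B|=O(\sqrt{\log N})$.

\subsection{$\Pi_k$-memorization}
The next estimate applies to every $\lambda>0$. Unlike the bounds in \cite{L}, it
needs no information about the spectrum of $Y$, since $D\le d$.

\begin{thm}\label{t:k}
For every trained model and every $k\ge(C\log N)^{2d}$,
\[
\cos\theta_k\ge c,\qquad
\sin^2\theta_k\le C\inf_{t\ge1}\Big(t\,\frac{D+s}{\log N}+\omega_{\mathcal I}(t)\Big).
\]
\end{thm}

\begin{proof}
We bound $\sigma_{k+1}(\hY)$ by polynomial approximation, a standard device (cf.\
\cite{UT}). Bernstein's theorem \cite[Theorem 8.2]{T} concerns a function that is
analytic and bounded by $1$ inside the ellipse with foci $\pm1$ and sum of
semi-axes $\varrho>1$. Such a function is within $2\varrho^{-p}/(\varrho-1)$ on
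$[-1,1]$ of a polynomial of degree $p$.

By Lemma \ref{l:unif}, $|X_{ui}|\le R:=C\Lambda$. The sigmoid is analytic and
bounded by $1$ for $|\operatorname{Im}x|\le\pi/2$, so the theorem applies to
$\mu(Rx)$ with $\varrho=1+1/R$. Thus a polynomial of degree $p\le C\Lambda^2$ is
within $N^{-3}$ of $\mu$ on $[-R,R]$. Applied entrywise to $X$, it gives a matrix of
rank at most $(p+1)^d\le k$, as one sees by expanding in monomials of $\xi_u$.
Hence $\sigma_{k+1}(\hY)\le N^{-2}$. Since $\hat r$ is $\hY'$ applied to the
all-ones vector,
\[
|\hat r-\Pi_k\hat r|\le\sqrt n\,\sigma_{k+1}(\hY)\le N^{-1}.
\]
Now $|\Pi_k\vec r|\ge\vec r\,'\Pi_k\hat r/|\hat r|\ge c|\vec r|$ by Lemma
\ref{l:unif}(b).

For the second bound put $e_i=\hat r_i/r_i-1-\lambda$, so that $|e_i|\le C$. Then
\[
\sin^2\theta_k\le 2N^{-2}+2\sum_i\frac{r_i^2}{vol_2(\mathcal I)}\,e_i^2
\le 2N^{-2}+Ct\,\E|e|+C\omega_{\mathcal I}(t),
\]
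because $r_i^2/vol_2(\mathcal I)\le t\beta_i$ when
$r_i\le t\tilde d_{\mathcal I}$. Theorem \ref{t:cal} bounds $\E|e|$.
\end{proof}

\begin{rem}
Let $Y$ be block diagonal, with $k$ all-ones blocks of size $3\times3$ and $l$ of
size $2\times2$. For a truncated SVD of rank at least $k$,
\[
\cos^2\theta_k=\frac{27k}{27k+8l},
\]
which tends to $0$ if $k=o(l)$. Take $d$ fixed and
$k\asymp(\log l)^{2d+1}$. On the same data, Theorem \ref{t:k} gives
$\cos\theta_k\to1$ for every trained logistic model. Replacing the trained model by
a truncated SVD can therefore reverse the answer.
\end{rem}

\subsection{Limits of memorization}
The dependence on $d$ in Theorem \ref{t:cal}, and in the bound on
$\sum_{j\ge2}\tau_j$, has the right order.

\begin{thm}\label{t:sharp}
Let $0<\lambda<1$. There are $d_0$ and a sequence of $\kappa$-sparse matrices with
all degrees equal (so $s=0$) and $N\to\infty$, such that for each of them and each
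$d\ge d_0$ some trained model satisfies
\[
\min_{t\in\mathbb R}\frac1N\sum_i|\hat r_i-tr_i|\ge c\min\Big\{1,\frac d{\log N}\Big\},
\qquad\sum_{j\ge2}\tau_j\ge c\min\{d,\log N\}.
\]
\end{thm}

Thus, for $\lambda<1$ and $s=o(\log N)$, the range $d=o(\log N)$ in which all
trained models reproduce popularity cannot be enlarged.

\begin{rem}
The models in Theorem \ref{t:sharp} are critical points, and we do not claim that
they are minimizers. Our constants are not optimized and the rates are logarithmic,
so the results do not predict numerical values on benchmarks. We do not treat
negative sampling, BPR, uniform weight decay, or the initial descent from a point
near the origin.
\end{rem}

\section{Appendix}

\subsection{Proof of Lemma \ref{l:unif}}
At a critical point, $w_i$ minimizes the convex function
\[
F_i(w)=\sum_u\big[\varphi(-\xi_u'w)+Y_{ui}\,\xi_u'w\big]+\tfrac\lambda2r_i|w|^2 ,
\]
whose brackets are nonnegative. Equation \eqref{e:shift} holds at every critical
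point. Also, \eqref{e:crit} gives $\lambda r_i|w_i|^2=\sum_u(Y-\hY)_{ui}X_{ui}$. A
term with $Y_{ui}=1$ is at most $1$. A term with $Y_{ui}=0$ is at most
$2\Lambda\hY_{ui}$ if $X_{ui}\ge-2\Lambda$, and at most $2\Lambda N^{-2}\le1/N$
otherwise. Hence
\begin{equation}\label{e:scale}
\lambda r_i|w_i|^2\le2r_i+2\Lambda\hat r_i .
\end{equation}

\textbf{Step 1. Mean logits.}
Put $\delta=N^{-\kappa}$. Since $F\le N^{1+\kappa/3}$ and
$2|X_{ui}|\le|\xi_u|^2+|w_i|^2$, there is $t=CN^{\kappa/6}$ with
\[
\E|\xi|^2=\E|w|^2\le t^2,\qquad\sum_{u,i}\varphi(X_{ui})\le Nt^2 .
\]
Let $\chi_u=(1-a_u)_+$ and $\chi_i=(1-b_i)_+$. We have
$(1-x)_+\le2\varphi(-x)$, so Jensen's inequality gives
\begin{equation}\label{e:jensen}
\tfrac12\sum_u\chi_u\le\sum_u\varphi(-a_u)\le\sum_{u,i}\beta_i\varphi(X_{ui})\le r_{\max}t^2 .
\end{equation}
Define
\[
\varrho_i=|w_i|+\frac1{r_i}\sum_uY_{ui}|\xi_u|,\qquad
\delta_i=\frac{\delta r_i}{r_{\max}},\qquad y_i=2t\sqrt{\delta_i}\,\varrho_i .
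\]
From $F_i(w_i)\le F_i(\bw)$ and \eqref{e:jensen},
\[
\sum_{u:\,Y_{ui}=0}\varphi(X_{ui})\le Cr_{\max}t^2+tr_i\varrho_i .
\]
By sparsity $\alpha_u\le\delta/r_{\max}$, so the neighbors of $i$ have
$\alpha$-measure at most $\delta_i$. On them we use
$\varphi(X_{ui})\le1+|\xi_u||w_i|$ and Cauchy--Schwarz. This yields
\begin{equation}\label{e:b}
\varphi(-b_i)\le\sum_u\alpha_u\varphi(X_{ui})
\le C\delta t^2+\delta_it\varrho_i+\delta_i+\sqrt{\delta_i}\,t|w_i|
\le CN^{-2\kappa/3}+y_i .
\end{equation}
Since $a_u+\chi_u\ge1$, equation \eqref{e:shift} also gives
\begin{equation}\label{e:rhat}
\hat r_i\le Ctr_i\varrho_i+\sum_u\hY_{ui}\chi_u .
\end{equation}

\textbf{Step 2. No embedding is large.}
Call a user or item \emph{large} if its embedding has norm greater than
$S=N^{\kappa/4}$. Put
\[
W=\sum_{u\text{ large}}d_u|\xi_u|^2+\sum_{i\text{ large}}r_i|w_i|^2 .
\]
Suppose $\chi_i>0$. Then $\varphi(-b_i)>\varphi(-1)>0.3$, so \eqref{e:b} gives
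$y_i\ge1/4$ and $\chi_i\le4y_i\le16y_i^2$. By \eqref{e:rhat} and \eqref{e:jensen},
\[
\chi_i\hat r_i\le Cy_i\,tr_i\varrho_i+Cy_i^2\,r_{\max}t^2
\le C(t^2\sqrt\delta+t^4\delta)\,r_i\varrho_i^2\le CN^{-\kappa/6}r_i\varrho_i^2 .
\]
Moreover $y_i\ge1/4$ forces $\varrho_i\ge cN^{\kappa/3}\ge4S$. Vertices that are not
large contribute at most $2S$ to $\varrho_i$, so large vertices contribute at least
half of it. Cauchy--Schwarz now gives $\sum_{i:\chi_i>0}r_i\varrho_i^2\le8W$.
Adding the mirror estimate, we get
\begin{equation}\label{e:defect}
\sum_i\chi_i\hat r_i+\sum_u\chi_u\hat d_u\le CN^{-\kappa/6}W .
\end{equation}

For a large item, \eqref{e:scale} gives $r_i|w_i|^2\le C\Lambda\hat r_i$. On an edge
with a large endpoint, $|\xi_u|+|w_i|\le2\max(|\xi_u|,|w_i|)^2/S$, and the maximum
is attained at a large vertex. Hence $\sum_{i\text{ large}}r_i\varrho_i\le2W/S$. Sum
\eqref{e:rhat} over large items, use \eqref{e:defect}, and add the mirror estimate:
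\[
W\le C\Lambda\,(t/S+N^{-\kappa/6})\,W\le C\Lambda N^{-\kappa/12}\,W .
\]
So $W=0$. Then $\varrho_i\le2S$, and \eqref{e:b} gives
$\varphi(-b_i)\le CN^{-\kappa/12}$. Therefore
\begin{equation}\label{e:ab}
a_u,\ b_i\ge\kappa\Lambda/13\qquad\text{for all }u,i .
\end{equation}

\textbf{Step 3. The scale of the embeddings.}
Let $R$ be the largest norm of an embedding, and let $\bar R=\max(|\bx|,|\bw|)$.
Then $R\ge\bar R\ge1$ by \eqref{e:ab}. The vector $w=13\bw/\kappa$ has
$\xi_u'w\ge\Lambda$ for all $u$, so
\[
\tfrac\lambda2r_i|w_i|^2\le F_i(w)\le1+Cr_iR\bar R .
\]
Together with the mirror estimate, this gives $R\le C\bar R$.

Next, $\E X^2=\operatorname{tr}\Sigma^2\ge\bar R^4$. On the other hand,
$X^2\le\frac12(|\xi|^2+|w|^2)(-X+2X_+)$ and
$\E X_+\le\E\varphi(X)\le\delta t^2\le1$. Hence
\[
\bar R^4\le\tfrac12\E\big[a|\xi|^2+b|w|^2\big]+2R^2 .
\]
Summing the mirror of \eqref{e:shift} gives
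$\E_{\hY}b=\E b+\lambda|\bx|^2\le CR^2$. Multiply \eqref{e:scale} by $b_i/N>0$ and
sum:
\[
\lambda\E[b|w|^2]\le2\E b+2\Lambda\E_{\hY}b\le C\Lambda R^2 .
\]
The same bound holds for $\E[a|\xi|^2]$. Thus $R^4\le C\Lambda R^2$, that is,
$R^2\le C\Lambda$. With \eqref{e:ab} and $|w_i|\ge b_i/|\bx|$, this proves (a).

\textbf{Step 4. Parts (b) and (c).}
By (a) and \eqref{e:shift}, $c\Lambda\hat r_i\le C\Lambda r_i$. By (a) and
\eqref{e:scale}, $\hat r_i\ge cr_i$. This is (b).

If $X_{ui}\le0$, then $e^{z_{ui}}\le2\hY_{ui}/P_{ui}$. If $X_{ui}>0$, then
$2\hY_{ui}/P_{ui}\ge N^\kappa$, while $z_{ui}\le C\Lambda$ by (a). This proves the
first claim of (c). Averaging it over $i$ gives
$-f_u=\E[z\mid u]\le C\hat d_u/d_u\le C$, and likewise for $g_i$. \qed

\subsection{Proof of Lemma \ref{l:spread}}
\mbox{}

\textbf{Step 1. The identity.}
Write $\Delta=\E_{\hY}-\E_Y$. By \eqref{e:crit}, any vectors $\dot\xi_u$ and
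$\dot w_i$ satisfy
\[
\Delta[\dot\xi'w+\dot w'\xi]=\lambda\,\E[\dot\xi'\xi+\dot w'w].
\]
We choose
\[
\dot\xi_u=a_u\xi_u-(L+2A_u)\bx,\qquad\dot w_i=b_iw_i-(L+2B_i)\bw .
\]
When $A=B=0$, this is the generator of a pair of projective maps that preserves the
relation $\xi'w=L$. Since $z=L+A+B-\xi'w$,
\[
\dot\xi'w+\dot w'\xi=(a+b)(\xi'w-L)-2Ab-2Ba=-(a+b)z+(a-b)(A-B).
\]
Since $a=L+A+f$ and $\E A=0$,
\[
\E[\dot\xi'\xi]=\E\big[(L+A)|\tx|^2+f|\xi|^2\big],
\]
and similarly for $w$. We obtain
\begin{multline}\label{e:poh}
\lambda\,\E\big[(L+A)|\tx|^2+(L+B)|\tw|^2+f|\xi|^2+g|w|^2\big]\\
=\E_Y[(a+b)z]-\E_{\hY}[(a+b)z]+\Delta[(a-b)(A-B)].
\end{multline}

We estimate three of its parts.
\begin{itemize}
\item We have $L+A,\,L+B\ge\kappa\Lambda$. By Lemma \ref{l:unif}(a),(c),
$f|\xi|^2\ge c\Lambda|f|-C\Lambda$, and likewise for $g$. So the left side is at
least $c\Lambda T-C\Lambda$.
\item Since $\hY\le Pe^z$ and $0<a+b\le C\Lambda$, we have
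$-\E_{\hY}[(a+b)z]\le C\Lambda\,\E[e^z(-z)_+]\le C\Lambda$.
\item We have $a-b=\bw'\tx-\bx'\tw$. By Lemma \ref{l:unif}(a),(b) and
Cauchy--Schwarz, the last term is at most $Cs\sqrt{\Lambda T}$.
\end{itemize}
Absorbing the last term gives
\begin{equation}\label{e:main}
c\Lambda T\le\E_Y[(a+b)z]+C(\Lambda+s^2).
\end{equation}

\textbf{Step 2. Couplings.}
For a coupling $G$ and a positive function $h$, Jensen's inequality gives
$\E_G\log h\le I(G)+\log\E h$. Take $h=1+2\hY/P$. By Lemma \ref{l:unif}(b),(c),
\begin{equation}\label{e:gibbs}
\E_Gz_+\le C\,(1+I(G)).
\end{equation}

\textbf{Step 3. The bound by the dimension.}
Assume $T>0$ and let $\varepsilon=\sqrt{d/T}$. Label the users by
\[
Q(u)=\big(\lfloor f_u\rfloor,\ \lfloor\tx_u/\varepsilon\rfloor\big)\in\mathbb Z^{d+1},
\]
with floors taken coordinatewise. If $Q(u)=Q(u^*)$, then
$|z_{ui}-z_{u^*i}|\le1+\varepsilon\sqrt d\,|\tw_i|$ by \eqref{e:z}. As
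$\E|\tw|\le\sqrt T$,
\[
\E_Yz_+\le\E_{G^Q}z_++1+d .
\]
Because $\sum_{j\in\mathbb Z}(1+|j|)^{-2}<3$, an integer random variable $Z$ has
entropy at most $\log3+2\log(1+\E|Z|)$. The coordinates of $Q$ satisfy
\[
\sum_j\E|Q_j|\le d+1+\E|f|+\varepsilon^{-1}\sqrt d\;\E|\tx|\le d+1+2T .
\]
Subadditivity of entropy and concavity of the logarithm give
$H(Q)\le Cd\log(2+T/d)$. Now combine \eqref{e:label}, \eqref{e:gibbs},
\eqref{e:main} and $(a+b)z\le C\Lambda z_+$:
\[
T\le Cd\log(2+T/d)+Cs^2/\Lambda .
\]
Hence $T\le C(d+s^2/\Lambda)$.

\textbf{Step 4. The bound by the information.}
Let $G$ attain $I_\eta(Y)$. For scalar or vector functions $p(u)$ and $q(i)$, the
bound $\|\cN(Y-G)\|\le\eta$ gives
\[
|(\E_Y-\E_G)[p'q]|\le\eta\,\big(\E|p|^2\,\E|q|^2\big)^{1/2}.
\]
The functional $\E_Y-\E_G$ vanishes on functions of $u$ alone or of $i$ alone, so
$p$ and $q$ may be centered first. Up to such functions, \eqref{e:z} gives
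\[
(a+b)z=-ag-fb-(a\tx)'\tw-\tx'(b\tw).
\]
The variances of $a$ and $b$ are at most $C\Lambda T$, so those of $f$ and $g$ are
at most $C(\Lambda T+s^2)$. Using also $a,b\le C\Lambda$ and \eqref{e:gibbs},
\[
\E_Y[(a+b)z]\le C\Lambda\,(1+I_\eta(Y))+C\eta\,(\Lambda T+s^2).
\]
These constants do not depend on $\eta$. For small enough $\eta(\lambda,\kappa)$,
the term $C\eta\Lambda T$ is absorbed in \eqref{e:main}. This gives
$T\le C(1+I_\eta(Y)+s^2/\Lambda)$. \qed

\subsection{Proof of Theorem \ref{t:collapse}}
Here constants may also depend on $K$.

\textbf{Step 1. Dimension one.}
Take any global minimizer for $d=1$, with logits $X^\circ$ and scores $\hY$. It is
trained, so $T\le C$. By Lemma \ref{l:unif}(a), we may assume that all $\xi_u$ and
$w_i$ are positive. In particular, all users have the same ranking.

In dimension one, $\xi_uw_i=a_ub_i/(L+\nu)$. Since $f,g\ge-C$ and $\nu\le C$,
\[
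\xi_uw_i\ge\frac{(L+A_u)(L+B_i)}L-C,\qquad\text{so}\qquad
z_{ui}\le C-\frac{A_uB_i}L\le C .
\]
Thus $e^{X^\circ}\le CN^{-\kappa}$, and $\hY/P=(1+o(1))e^z$ is uniformly bounded.

Further, $\tx=(a-\E a)/\bw$ gives $\E|\tx|\le C/\sqrt\Lambda$, and likewise for
$\tw$. By \eqref{e:z}, $\hY/P$ is within $o(1)$ in $L^1$ of the bounded product
function $e^{\nu-f_u}e^{-g_i}$. A product function equals the product of its two
conditional means divided by its mean. The conditional means of $\hY/P$ are
$\hat d_u/d_u$ and $\hat r_i/r_i$, and they tend to $1+\lambda$ in $L^1$ by Theorem
\ref{t:cal}. So $\hY/P\to1+\lambda$ in $L^1$. By boundedness,
\begin{equation}\label{e:L2}
\big\|\cN\big(\hY-(1+\lambda)P\big)\big\|_F^2=\E\big(\hY/P-1-\lambda\big)^2\to0 .
\end{equation}

\textbf{Step 2. Higher dimensions.}
We use the usual optimality certificate for trace-norm penalties. Let
$Z=\cN(\hY-Y)$. The matrix $\cN(P)$ is a leading singular component of $\cN(Y)$,
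with singular value $1$. By \eqref{e:L2}, the singular values of $Z$ are, up to
order and a uniform $o(1)$, the number $\lambda$ and the numbers
$\sigma_j(\cN(Y))$, $j\ge2$. By \eqref{e:crit}, $\lambda$ is an exact singular value
of $Z$.

Let $\lambda>\rho$. Then $\sigma_2(Z)<\lambda$ for large $N$, so $\|Z\|=\lambda$.
Consider a model of any dimension, with logits $X$ and penalty term $\mathcal P$. By
Cauchy--Schwarz, $\langle\hY-Y,X\rangle\ge-\mathcal P$. By \eqref{e:crit}, equality
holds for the one-dimensional minimizer. The cross-entropy is strictly convex in
$X$, with gradient $\hY-Y$ at $X^\circ$. Therefore
\[
F-F^\circ\ge\langle\hY-Y,X-X^\circ\rangle+\mathcal P-\mathcal P^\circ\ge0,
\]
and the first inequality is strict unless $X=X^\circ$. With \eqref{e:L2}, this
proves (a) except for the claim on $\theta_1$.

For that claim, truncate as in the proof of Theorem \ref{t:k}:
\[
\frac{\|\hY-(1+\lambda)P\|_F^2}{\|P\|_F^2}
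\le t^2\,\E\big(\hY/P-1-\lambda\big)^2+C\omega_{\mathcal U}(t)+C\omega_{\mathcal I}(t).
\]
Letting $N\to\infty$ and then $t\to\infty$ shows that the left side tends to $0$.
Since $P$ has rank one and right singular vector $\vec r/|\vec r|$, we get
$\cos\theta_1\to1$.

Let $\lambda<\rho$, and suppose that a global minimizer in dimension $d\ge2$ has
logits of rank at most one. Then $\Sigma$ has rank at most one, so all embeddings
lie on one line and Step 1 applies. Now $\|Z\|>\lambda$ for large $N$. Let $(x,y)$
be a leading pair of unit singular vectors of $Z$. Give $\xi_u$ and $w_i$ the second
coordinates $\varepsilon x_u/\sqrt{d_u}$ and $\varepsilon y_i/\sqrt{r_i}$. This
changes $F$ by $(\lambda-\|Z\|)\varepsilon^2+O(\varepsilon^4)$, which is negative for
small $\varepsilon$. This contradiction proves (b). \qed

\subsection{Proof of Theorem \ref{t:sharp}}
\mbox{}

\textbf{Step 1. The data.}
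Fix an integer $q$ with $\gamma:=q/(q+2)>\lambda$, and let $J\to\infty$. Both users
and items are indexed by
\[
(l,\epsilon,j)\in\{1,2\}\times\{\pm1\}^J\times\{1,\dots,q\},
\]
and we call $l$ the \emph{layer}. The user $(l,\epsilon,j)$ interacts with the $q$
items $(l,\epsilon,\cdot)$ and with the two items $(3-l,\pm\epsilon,j)$. The matrix
$Y$ is symmetric and all degrees equal $q+2$, so $Y$ is $\kappa$-sparse for large
$J$. Put $L_0=\log(q2^J/(q+2))=\Lambda-O(1)$.

Let $p_0\le p\le c_0L_0$, where the constant $p_0$ is large and the constant $c_0$
is small. Appending zero coordinates preserves critical points. It therefore
suffices to construct, for each such $p$, a model of dimension $p+1$ for which the
two quantities in the theorem are at least $cp/\Lambda$ and $cp$.

\textbf{Step 2. Reduction to three equations.}
Let $\epsilon_{\le p}$ denote the first $p$ signs of $\epsilon$. We take
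\[
\xi=(\ell_1,\sqrt\vartheta\,\epsilon_{\le p}),\quad
w=(\ell_1,-\sqrt\vartheta\,\epsilon_{\le p})\quad\text{in layer 1},\qquad
\xi=w=(\ell_2,0)\quad\text{in layer 2}.
\]
Let $(q+2)m_{ll'}$ be the sum of the scores of a user in layer $l$ over the items in
layer $l'$. It does not depend on the user, and $m_{12}=m_{21}$. For a user $u$ in
layer 1, symmetry gives a number $m_*$ such that
\[
\sum_{i\text{ in layer }1}\hY_{ui}\,\epsilon_{\le p}(i)=(q+2)\,m_*\,\epsilon_{\le p}(u).
\]
In layer 2, the last $p$ coordinates of \eqref{e:crit} hold automatically. Indeed,
the scores between the layers are constant, and the two neighbors in layer 1 have
opposite signs. The first coordinate in layer 1 reads
$m_{11}\ell_1+m_{12}\ell_2=(\gamma+\lambda)\ell_1+(1-\gamma)\ell_2$, and similarly
in layer 2. With $x=\ell_1/\ell_2$, the system \eqref{e:crit} becomes
\begin{equation}\label{e:three}
\begin{aligned}
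m_{11}+m_{12}-(1+\lambda)&=(1-\gamma-m_{12})(x^{-1}-1),\\
m_{22}+m_{12}-(1+\lambda)&=(1-\gamma-m_{12})(x-1),\\
m_*&=\gamma-\lambda .
\end{aligned}
\end{equation}

\textbf{Step 3. Existence of a solution.}
Choose $0<\vartheta_0<\vartheta_1$ with
$3\tanh\vartheta_0<\gamma-\lambda<\tanh\vartheta_1$. For
$(y_1,y_2,\vartheta)\in[1,3]^2\times[\vartheta_0,\vartheta_1]$, define
$\ell_1,\ell_2>0$ by
\[
\ell_1^2=L_0+p\log\cosh\vartheta-\log y_1,\qquad\ell_2^2=L_0-\log y_2 .
\]
If $c_0$ is small, all logits are at most $-L_0/2$, so $\hY=(1+o(1))e^X$. Uniformly
in $p$ and on the box,
\[
m_{11}=y_1+o(1),\qquad m_{22}=y_2+o(1),\qquad m_*=y_1\tanh\vartheta+o(1).
\]
If $p_0$ is large, we also have
\[
cp/L_0\le x-1\le Cp/L_0,\qquad m_{12}\le e^{L_0-\ell_1\ell_2}\le3e^{-cp}.
\]
Fix $p_0$ and $c_0$ so that $m_{12}\le\min(\lambda,1-\gamma)/4$ and
$x-1\le\lambda/4$.

Pair the three equations of \eqref{e:three} with the variables $y_1,y_2,\vartheta$.
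For large $J$, the left side minus the right side is negative on the lower face of
the corresponding variable and positive on its upper face. By the
Poincar\'e--Miranda theorem, a continuous map of a box with these signs has a zero.
This zero is a critical point of $F$. It has $\sum e^{X_{ui}}\le CN$ and squared
norms at most $C\Lambda$. Hence $F\le CN\Lambda$, and the model is trained.

\textbf{Step 4. The distortion.}
The ratio $\hat r_i/r_i$ equals $m_{11}+m_{12}$ in layer 1 and $m_{22}+m_{12}$ in
layer 2. By \eqref{e:three}, these values differ by
\[
(1-\gamma-m_{12})(x-x^{-1})\ge cp/\Lambda .
\]
Each layer carries half of the interactions, which gives the first inequality.
Finally, $\Sigma$ is diagonal, with first entry $(\ell_1^2+\ell_2^2)/2$ followed by
$p$ entries $\vartheta/2$. So $\sum_{j\ge2}\tau_j\ge p\vartheta_0/2$. \qed

\end{document}
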